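\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\etal{{\em et al.}}

\begin{document}

\title{Processor sharing with variable capacity: exponential flow sizes give the worst mean transfer time, up to a universal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elastic flows that share a link with priority streaming traffic form a processor sharing queue with a time-varying capacity. This queue is sensitive to the flow size distribution, and its analysis usually assumes exponential sizes. We show that this assumption can be optimistic by at most a universal factor. Suppose that arrivals are Poisson, that sizes are i.i.d.\ with finite mean, and that the capacity process is independent of both and otherwise arbitrary. Then the mean transfer time is at most $C$ times its value for exponential sizes with the same mean, where $C$ is an absolute constant, which we do not optimize. For sizes with finite variance the reverse inequality also holds, with a constant that depends only on the size distribution. The worst case over all size distributions is given, within absolute constants, by a scalar differential equation. The same upper bound by the exponential model holds for a constant capacity and arbitrary arrival times independent of the sizes.
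\end{abstract}

\section{Introduction}

The processor sharing (PS) model of TCP data transfers owes much of its success to insensitivity. On a link of constant capacity with Poisson arrivals, the mean transfer time depends on the flow sizes only through their mean (see Massouli\'e and Roberts~\cite{MR}). A link can thus be dimensioned as if sizes were exponential, although real sizes are heavy-tailed. This property is lost when the link also carries streaming traffic, because the capacity left to data then fluctuates.

Most results for a varying capacity are therefore restricted to exponential sizes. N\'u\~nez-Queija~\cite{NQ} computes sojourn times in a Markovian environment. Antunes \etal~\cite{AFGR} expand the mean bit rate to the second order in the amplitude of the streaming load. They point out two limits of their analysis: exponential sizes are unrealistic, and other tools are required when the streaming load is not small. Delcoigne \etal~\cite{DPR} study fast and slow environments through stochastic bounds (see Bonald and Prouti\`ere~\cite{BP} for adaptive streaming). These two limit regimes are insensitive, but they ignore the time scale of the streaming traffic. The fast one can be optimistic by an arbitrary factor, and the slow one gives an infinite delay as soon as the capacity can fall below the elastic load. Litjens and Boucherie~\cite{LB} found that more variable sizes tend to improve performance, which suggests that the exponential model is on the safe side. For general arrivals, Brandt and Brandt~\cite{BB} relate PS to the first-come first-served (FCFS) queue, whose mean delay is however unbounded over size distributions with a given mean. To our knowledge, no bound on the error of the exponential model that covers all size distributions and all environments has been published.

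In this paper we prove such a bound. Let flows arrive according to a Poisson process, with i.i.d.\ sizes of law $F$ and finite mean, and let the capacity be a stationary process independent of the flows. Write $\bar L_F$ for the mean number of flows at equilibrium, and $\bar L_M$ for the same quantity with exponential sizes of the same mean. Then
\begin{equation}\label{head}
\bar L_F\le C\,\bar L_M
\end{equation}
for an absolute constant $C$. By Little's law, mean transfer times compare in the same way. The streaming load need not be small, the capacity need not be Markovian or mixing, temporary overloads are allowed, and $F$ may have infinite variance. If $F$ has finite variance, we also obtain $\bar L_F\ge\gamma_F\bar L_M$, where $\gamma_F>0$ depends neither on the load nor on the environment. In this sense, insensitivity survives up to constant factors.

Two further results come from the same argument. First, $\bar L_M$, and hence $\sup_F\bar L_F$, is within absolute constants of the value given by a classical heuristic, the pointwise stationary fluid flow approximation~\cite{Agnew,WTB}. Second, the analogue of~\eqref{head} holds for a constant capacity and \emph{any} sequence of arrival times independent of the sizes. The constants produced by the proof are large, so that the results concern orders of magnitude.

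The key quantity is the number of pairs of flows that arrive close to each other when time is measured by the service given to a permanent customer. This time change is classical~\cite{Yashkov,Gri}. With constant rates it yields a branching process. Here the branching property is lost, but a critical renewal equation remains. We show that fluctuations of the environment and fluctuations of the sizes can be estimated separately in this equation.

Section~\ref{model} presents the model and the basic inequality. Section~\ref{applications} derives the above results from it, and Section~\ref{conclusion} lists some open questions. The basic inequality is proved in the Appendix.

\section{Model description}\label{model}

Flow sizes $(S_i)$ are i.i.d., independent of the arrival times $(t_i)$, with law $F$ on $[0,\infty)$. A generic size is denoted by $S$, and the unit of data is chosen so that $\E(S)=1$. We set $\bar F(v)=\P(S>v)$ for $v\ge0$ and $\bar F(v)=0$ for $v<0$. The index $M$ refers to exponential sizes. The letter $C$ denotes an absolute constant, which may change from line to line.

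The capacity available to elastic flows at time $t$ is $c(t)\ge0$; in~\cite{AFGR} it is $\mu+\eps p(X(t))$. In this section $c$ is deterministic and locally integrable, with $\int_0^\infty c=\infty$. Random capacities will be handled by conditioning. Arrivals are described by a deterministic finite measure $\Lambda$, of total mass $|\Lambda|$, in one of the two following ways.
\begin{description}
\item[(P) Poisson arrivals.] $(t_i)$ is a Poisson process with rate $\lambda>0$ on $[0,\tau]$, and $\Lambda(dt)=\lambda\ind_{[0,\tau]}(t)\,dt$.
\item[(D) Deterministic arrivals.] The instants $t_1<\dots<t_n$ are fixed, and $\Lambda=\sum_i\delta_{t_i}$.
\end{description}

The PS queue with $m\ge0$ permanent customers, and no other customer initially, is called the $m$-Queue. Let $N_m(t)$ be its total number of customers, a right-continuous function. Each customer is served at rate $c(t)/N_m(t)$. The process of interest is $L_F=N_0$. We shall use the usual monotonicity of PS in the following form.

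\begin{lem}\label{mono}
Consider two PS queues with the same capacity and finite inputs. Suppose that at most $j$ customers $(t_i,S_i)$ of the first input are missing from the second, and that the second queue has at least $j$ more permanent customers than the first. Then the numbers of customers satisfy $N(t)\le N'(t)$ for all $t$.
\end{lem}

\begin{proof}
Otherwise there is a first time $t$ at which a common customer leaves the second queue while remaining in the first. Before $t$ we have $N\le N'$, so this customer has received at least as much service in the first queue, a contradiction.
\end{proof}

For $m\ge1$, the \emph{virtual time} of the $m$-Queue is $U_m(t)=\int_0^tc(s)/N_m(s)\,ds$. Customer $i$ is present at time $t\ge t_i$ if and only if $U_m(t)-U_m(t_i)<S_i$. Define
\[
D_m(t)=\Lambda\{s\le t:\ U_m(t)-U_m(s)\le1\},\qquad \cP_m=\int D_m\,d\Lambda\le|\Lambda|^2 .
\]
Thus $\cP_m$ measures the pairs of arrival instants separated by at most one unit of virtual time. By Lemma~\ref{mono}, $D_m$ and $\cP_m$ are non-decreasing in $m$. If $\alpha$ is the image of $\Lambda$ under $U_m$, then
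\begin{equation}\label{window}
\int_\R\alpha([u,u+1])^2\,du=\iint(1-|v-v'|)^+\,\alpha(dv)\,\alpha(dv')\le2\cP_m .
\end{equation}

We compare $\cP_1$ with a deterministic quantity in which $F$ does not appear. A \emph{profile} is a deterministic measurable function $\sigma:[0,\infty)\to[0,1)$. Set
\[
Q_\sigma(t)=\sup_{0\le s\le t}\Big(\Lambda([s,t])-\int_s^t\sigma c\Big),\qquad
J(\sigma)=\int Q_\sigma\,d\Lambda+\int_0^\infty\frac{\sigma(t)^2}{1-\sigma(t)}\,c(t)\,dt,
\]
and $J^*=\inf_\sigma J(\sigma)\le J(0)<\infty$. The function $Q_\sigma$ is the content of a fluid buffer fed by $\Lambda$ and drained with the fraction $\sigma(t)$ of the capacity. The second term charges the drained fluid with the mean length $\sigma/(1-\sigma)$ of an $M/M/1$ queue with load $\sigma$. All our results rest on the following inequality.

\begin{theo}\label{main-result}
There is an absolute constant $C$ such that, under {\rm(P)} or {\rm(D)}, for every capacity function $c$ as above and every law $F$ with mean $1$,
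\[
\E(\cP_1)\le C\,J^* .
\]
\end{theo}

\section{Applications}\label{applications}

To use Theorem~\ref{main-result}, we need good profiles. We obtain them from the maximum of two independent copies of a queue. The following elementary bound is used twice: if $K$ and $K'$ are i.i.d.\ non-negative integer variables with mean $\ell$, then
\begin{equation}\label{collision}
\P(K=K')\ge\frac1{e(1+\ell)} .
\end{equation}
Indeed, the Cauchy--Schwarz and Jensen inequalities give $\P(K=K')\ge(1-z^2)\,\E(z^K)^2\ge(1-z^2)z^{2\ell}$, and one takes $z^2=\ell/(1+\ell)$.

\subsection{Comparison with exponential flow sizes}\label{poisson}

Let flows arrive according to a Poisson process with rate $\lambda$ on $[0,\infty)$. Let the capacity $(c(t))$ be any non-negative measurable process with locally integrable paths, independent of the arrivals and of the sizes. Denote by $T_F(s,x)$ the transfer time of an additional flow of size $x$ arriving at time $s$.

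If $(c(t))$ is stationary, Lemma~\ref{mono} shows that $L_F(s)$ and $T_F(s,x)$ are stochastically non-decreasing in $s$. Their means then converge to limits $\bar L_F$ and $\bar T_F(x)$ in $[0,\infty]$, which are the equilibrium values. We define the mean bit rate as the ratio of the mean size to the mean transfer time, that is, $d_F=\lambda/\bar L_F$. (A variant based on busy periods is used in~\cite{AFGR}.)

\begin{theo}\label{compare}
Under the above assumptions, the following holds for every law $F$ with mean $1$.
\begin{enumerate}
\item[(a)] For every $\tau>0$, $\displaystyle\int_0^\tau\E(L_F(t))\,dt\le C\int_0^\tau\E(L_M(t))\,dt$.
\item[(b)] If $\E(S^2)<\infty$, there is $\gamma_F>0$, depending only on $F$, such that for every $\tau>0$,
\[
\int_0^\tau\E(L_F(t))\,dt\ge\gamma_F\int_0^\tau\E(L_M(t))\,dt .
\]
\item[(c)] If $(c(t))$ is stationary, then
\[
\bar L_F\le C\bar L_M,\qquad d_F\ge d_M/C,\qquad \bar T_F(x)\le C\,(1+x)/d_M\quad(x\ge0).
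\]
If in addition $\E(S^2)<\infty$, then $\bar L_F\ge\gamma_F\bar L_M$.
\end{enumerate}
\end{theo}

In particular, if the mean transfer time is finite for one size distribution with finite variance, then it is finite for every size distribution with the same mean. The proof uses the following bound, in which $V_F(t)$ is the workload of the $0$-Queue.

\begin{lem}\label{workload}
Under {\rm(P)}, $J^*\le C\int\E(V_F)\,d\Lambda$ for every law $F$ with mean $1$.
\end{lem}

\begin{proof}
The workload is a convex function of the sizes, so by Jensen's inequality it suffices to treat $S\equiv1$. Let $V$ and $V'$ be two independent copies of the workload process, and set
\[
y(t)=\E(V(t)\vee V'(t)),\quad \pi(t)=\P(V(t)\vee V'(t)>0),\quad h(t)=\E\big((1-|V(t)-V'(t)|)^+\big).
\]
An arrival in the more loaded copy raises the maximum by $1$, and an arrival in the other raises it by $(1-|V-V'|)^+$. Hence
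\begin{equation}\label{dy}
dy=(1+h)\,d\Lambda-\pi c\,dt .
\end{equation}
By~\eqref{collision}, $h\ge\frac12\P(\lfloor2V\rfloor=\lfloor2V'\rfloor)\ge1/(11+11y)$. Put $\phi(y)=(11+11y)/(12+11y)$ and $\sigma=\pi\phi(y)$. Since $\phi(y)(1+h)\ge1$, we have $d\Lambda\le\phi(y)\,dy+\sigma c\,dt$. It follows that $Q_\sigma\le y$. Moreover,
\[
\frac{\sigma^2}{1-\sigma}\le12\pi^2+11\pi y .
\]
Multiplying~\eqref{dy} by $y$ and integrating gives $\int\pi y\,c\,dt\le2\int y\,d\Lambda$. Next, $\pi^2\le4\P(V>0)^2=4\P(V\wedge V'>0)$. The minimum $V\wedge V'$ decreases at rate $c$ when positive, and an arrival in one copy raises it by at most the workload of the other. Therefore $\int\pi^2c\,dt\le8\int y\,d\Lambda$. We get $J(\sigma)\le C\int y\,d\Lambda$, and $y\le2\E(V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compare}]
Fix $\tau$ and condition on the capacity. Nothing after $\tau$ matters, so we may stop the arrivals at $\tau$ and set $c=1$ afterwards. This is case (P). Define
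\[
\Theta_F(x)=\lambda\int_0^\tau\E\big(T_F(s,x)\wedge(\tau-s)\big)\,ds .
\]
A flow of size $x$ arriving at $s$ has remaining work $\int_0^x\ind\{T_F(s,y)>t-s\}\,dy$ at time $t\ge s$. The Mecke formula~\cite{LP} thus gives
\begin{equation}\label{little}
\int_0^\tau\E(L_F)\,dt=\int\Theta_F(x)\,F(dx),\qquad\int_0^\tau\E(V_F)\,dt=\int_0^\infty\Theta_F(x)\bar F(x)\,dx .
\end{equation}
By Lemma~\ref{mono}, the additional flow is served at least as fast as the permanent customer of the $1$-Queue. Hence $T_F(s,x)>t-s$ implies $U_1(t)-U_1(s)<x$. Let $\alpha_i=\Lambda\{t:\lfloor U_1(t)\rfloor=i\}$, so that $\sum_i\alpha_i^2\le2\cP_1$. By the Cauchy--Schwarz inequality and Theorem~\ref{main-result},
\begin{equation}\label{upper}
\lambda\Theta_F(x)\le\E\Big(\sum_{j=0}^{\lceil x\rceil}\sum_i\alpha_i\alpha_{i+j}\Big)\le2(x+2)\,\E(\cP_1)\le C(1+x)J^* .
\end{equation}
For exponential sizes $\E(V_M)=\E(L_M)$, so that Lemma~\ref{workload} yields
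\begin{equation}\label{size}
\Theta_F(x)\le C(1+x)\int_0^\tau\E(L_M)\,dt .
\end{equation}
Integration with respect to $F$ and to the law of the capacity proves (a).

Since $\Theta_F$ is non-decreasing, $\Theta_F(x)\bar F(x)\le\int\Theta_F\,dF$. For any $z>0$, Lemma~\ref{workload} and Relations~\eqref{little} and~\eqref{upper} then give
\[
J^*\le Cz\lambda\int_0^\tau\E(L_F)\,dt+CJ^*\int_z^\infty(1+x)\bar F(x)\,dx .
\]
If $\E(S^2)<\infty$, we can choose $z$, depending only on $F$, so that the last term is at most $J^*/2$. Relations~\eqref{little} and~\eqref{upper} also give $\lambda\int_0^\tau\E(L_M)\,dt\le CJ^*$, and (b) follows.

For (c), average~\eqref{size} over the capacity, divide it and the inequalities (a) and (b) by $\tau$, and let $\tau\to\infty$. By stochastic monotonicity, the average of $\Theta_F(x)/\tau$ converges to $\lambda\bar T_F(x)$.
\end{proof}

\noindent{\bf Remark.} The constant $\gamma_F$ cannot be universal. Let $\lambda<1$, and let $(c(t))$ be the Markov process that jumps between $0$ and $2$ at rate $a$. Let $S$ be exponential with mean $1/\eps$ with probability $\eps$, and $0$ otherwise. The balance equations of this $M/M/1$ queue with breakdowns give
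\[
\bar L_F=\frac\lambda{1-\lambda}\Big(1+\frac\eps{2a}\Big),
\]
and $\bar L_M$ corresponds to $\eps=1$. The ratio $\bar L_F/\bar L_M$ tends to $0$ when $a=\eps\to0$.

\subsection{A differential equation for the worst case}

Let $Q$ be the right-continuous solution of
\begin{equation}\label{ode}
dQ=d\Lambda-c(t)\,\frac{Q}{1+Q}\,dt,\qquad Q(0-)=0 .
\end{equation}
Under (P), this reads $Q'=\lambda-cQ/(1+Q)$ on $[0,\tau]$. It is the approximation of the time-varying $M/M/1$ queue used by Agnew~\cite{Agnew} and Wang \etal~\cite{WTB}. In time average, it is always correct within a constant factor.

\begin{theo}\label{fluid}
Under the assumptions of Section~\ref{poisson}, for every $\tau>0$,
\[
\frac1C\int_0^\tau\E(Q)\,dt\le\int_0^\tau\E(L_M)\,dt\le\sup_F\int_0^\tau\E(L_F)\,dt\le C\int_0^\tau\E(Q)\,dt,
\]
where the supremum is over all laws with mean $1$.
\end{theo}

After conditioning on the capacity, this follows from~\eqref{little}, \eqref{upper} and the next lemma.

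\begin{lem}\label{expo}
Under {\rm(P)} or {\rm(D)}, with $\ell(t)=\E(L_M(t))$,
\[
J^*\le2\int Q\,d\Lambda\le C\int\ell\,d\Lambda .
\]
\end{lem}

\begin{proof}
Let $\psi(z)=z^2/(1+z)$. Since $Q(t)\to0$ as $t\to\infty$, integration of $d(Q^2)$ gives $\int\psi(Q)c\,dt=\frac12\int(Q(t-)+Q(t))\,\Lambda(dt)$. Hence
\begin{equation}\label{energy}
\frac12\int Q\,d\Lambda\le\int\psi(Q)\,c\,dt\le\int Q\,d\Lambda .
\end{equation}
The profile $\sigma=Q/(1+Q)$ satisfies $Q_\sigma\le Q$ and $\sigma^2/(1-\sigma)=\psi(Q)$. This proves the first inequality.

Let $L$ and $L'$ be independent copies of $L_M$, and set $y=\E(L\vee L')$ and $\pi=\P(L\ne L')$. The maximum can decrease only when $L\ne L'$, so that $dy\ge d\Lambda-\pi c\,dt$, with equality under (D). By~\eqref{collision},
\[
\frac\pi{1-\pi}\le e(1+\ell)\min(1,2\ell)\le9\ell\le9y .
\]
Let $\tilde Q$ solve~\eqref{ode} with $9\tilde Q/(1+9\tilde Q)$ in place of $Q/(1+Q)$. By comparison, $\tilde Q\le y\le2\ell$ and $\tilde Q\le Q$. The difference $\delta=Q-\tilde Q$ is absolutely continuous, starts from $0$, and satisfies
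\[
\delta'=c\,\frac{9\tilde Q-Q}{(1+9\tilde Q)(1+Q)} .
\]
The function $\delta(1+\delta)\delta'$ has a non-negative integral on each interval $[0,t]$. It is at most $c\,\psi(9\tilde Q)$ everywhere, and at most $-c\,\psi(Q)/8$ where $Q\ge18\tilde Q$. Where $Q<18\tilde Q$, we have $\psi(Q)\le4\psi(9\tilde Q)$. Therefore
\[
\int\psi(Q)\,c\,dt\le12\int\psi(9\tilde Q)\,c\,dt\le108\int\tilde Q\,d\Lambda\le216\int\ell\,d\Lambda,
\]
the middle inequality being the analogue of~\eqref{energy} for $\tilde Q$. One concludes with~\eqref{energy}.
\end{proof}

\subsection{Arbitrary arrival times}

We now take a constant capacity and drop the Poisson assumption. Let $T_i^F$ be the sojourn time of the $i$th customer in the $0$-Queue.

\begin{theo}\label{general}
Let $c\equiv1$. For any arrival times $t_1<\dots<t_n$, any law $F$ with mean $1$ and any $x\ge0$,
\[
\sum_{i=1}^n\E(T_i^F\mid S_i=x)\le C(1+x)\sum_{i=1}^n\E(T_i^M),\qquad\text{and hence}\qquad\sum_{i=1}^n\E(T_i^F)\le C\sum_{i=1}^n\E(T_i^M).
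\]
\end{theo}

By conditioning, the same holds for random arrival times independent of the sizes. The long-run mean sojourn time of a $G/GI/1$ PS queue is thus at most $C$ times that of the $G/M/1$ queue with the same arrivals and the same mean size.

\begin{proof}
In the $1$-Queue, set $u_i=U_1(t_i)$, $\alpha=\sum_i\delta_{u_i}$, $A_x(u)=\alpha((u-x,u])$ and $Z(u)=\sum_i\ind\{0\le u-u_i<S_i\}$. Real time elapses at rate $1+Z(u)$ per unit of virtual time. If the size of customer $i$ is replaced by $x$, Lemma~\ref{mono} bounds its sojourn time in the $0$-Queue by $\int_{u_i}^{u_i+x}(1+Z(u))\,du$. The first sum of the theorem is therefore at most
\[
nx+\E\big(\|Z\|_2\,\|A_x\|_2\big).
\]
By~\eqref{window}, $\|A_x\|_2\le(1+x)\sqrt{2\cP_1}$. Write $Z=\int A_y\,F(dy)+\xi$. The first term has norm at most $2\sqrt{2\cP_1}$. Since $u_i$ depends only on $S_1,\dots,S_{i-1}$, the variable $\xi(u)$ is a sum of martingale differences, and $\E(\|\xi\|_2^2)\le n\le\cP_1$. By Theorem~\ref{main-result} and Lemma~\ref{expo}, the first sum is at most $C(1+x)\sum_i\ell(t_i)$.

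Finally, $\ell(t_i)$ is the mean sojourn time of customer $i$ under FCFS with exponential sizes. For such sizes, the number of customers has the same law under FCFS and PS, and so $\sum_i\ell(t_i)=\sum_i\E(T_i^M)$.
\end{proof}

\noindent{\bf Remark.} When the $n$ arrival instants merge, $\sum_i\E(T_i^F)$ tends to $n+n(n-1)\E(S_1\wedge S_2)$. This equals $n^2$ for deterministic sizes and $n(n+1)/2$ for exponential sizes. The constant in the last inequality of Theorem~\ref{general} is thus at least $2$.

\section{Conclusion}\label{conclusion}

For Poisson flows and a capacity independent of them, no size distribution makes the mean transfer time worse than in the exponential model by more than a universal factor. Any upper bound on the mean transfer time proved for exponential sizes therefore extends, with this factor, to heavy-tailed flows. The order of magnitude of the worst case can be read from Equation~\eqref{ode}, whatever the amplitude and the time scale of the streaming traffic.

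The best constants remain to be found; we do not know whether the value $2$ is correct in Theorem~\ref{general}. Our results also concern means only. Finally, the proof uses the independence of the capacity, and does not cover streaming sources that react to the number of elastic flows.

\appendix
\section{Appendix: Proof of Theorem~\ref{main-result}}

Fix a profile $\sigma$ with $J=J(\sigma)<\infty$. We may assume that $\Lambda\ne0$, and then $J>0$. Fix $m\ge1$, write $U=U_m$, and let $\alpha$ be the image of $\Lambda$ under $U$. Functions of the virtual time $u$ vanish for $u<0$. We set $\Pi f=\bar F*f$. Since $\bar F$ is a probability density on $[0,\infty)$, the operator $\Pi$ is a positive contraction of $L^p[0,u_0]$ for all $p\ge1$ and $u_0\le\infty$.

The number of non-permanent customers at virtual time $u$ is
\[
Z(u)=\sum_i\ind\{0\le u-U(t_i)<S_i\}=\bar F*\alpha(u)+\xi(u),
\]
which defines the \emph{noise} $\xi$. With $\cN=\sum_i\delta_{(t_i,S_i)}$,
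\begin{equation}\label{noise}
\xi(u)=\iint\ind\{0\le u-U(s)<x\}\,(\cN-\Lambda\otimes F)(ds,dx).
\end{equation}
For a parameter $\theta\ge32$, let $\xi^*$ be the locally bounded solution, given by Picard iteration, of the Volterra equation
\begin{equation}\label{reflected}
\xi^*=(\Pi\xi^*+\xi-\theta)^+ .
\end{equation}
The proof has two parts. The first is a sample path estimate that deals with the environment. The second is probabilistic and does not involve $\sigma$.

\begin{prop}\label{path}
Almost surely, $\cP_m\le C\big(\|\xi^*\|_2^2+(m+\theta)J\big)$.
\end{prop}

\begin{prop}\label{prob}
$\E(\|\xi^*\|_2^2)\le C\theta^{-1}\E(\cP_{m+10})$.
\end{prop}

The constants do not depend on $m$ or $\theta$. Taking for $\theta$ a large absolute constant, we obtain
\[
\E(\cP_m)\le\tfrac12\E(\cP_{m+10})+CmJ\qquad\text{for all }m\ge1 .
\]
Since $\cP_m\le|\Lambda|^2$ for all $m$, iteration gives $\E(\cP_1)\le CJ\sum_{i\ge0}2^{-i}(1+10i)$, which proves Theorem~\ref{main-result}.

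\subsection{Fluctuations of the environment: proof of Proposition~\ref{path}}

Let $t(u)=\max\{t:U(t)=u\}$, so that $N_m(t(u))=m+Z(u)$. Define
\[
a(u)=\sigma(t(u))\,(m+Z(u)),\qquad\beta(u)=(1-\sigma(t(u)))\,(m+Z(u))>0 .
\]
Since $c\,dt=N_m\,dU$, a change of variables gives
\begin{equation}\label{change}
\int_{U(s)}^{U(t)}a\,du=\int_s^t\sigma c,\qquad\int_0^\infty\frac{a^2}\beta\,du=\int_0^\infty\frac{\sigma^2}{1-\sigma}\,c\,dt\le J .
\end{equation}

\paragraph{Reduction to a bound on $a$.} By~\eqref{change} and the definition of $Q_\sigma$, we have $D_m(t)\le Q_\sigma(t)+\int_{U(t)-1}^{U(t)}a$. Integrating against $\Lambda$ and using~\eqref{window}, we get $\cP_m\le J+\|a\|_2\sqrt{2\cP_m}$. Hence
\begin{equation}\label{reduce}
\cP_m\le2J+2\|a\|_2^2 .
\end{equation}

We also need the buffer in virtual time, $q(u)=\sup_{0\le v\le u}(\alpha([v,u])-\int_v^ua)$. By~\eqref{change}, $q(u)\le Q_\sigma(t(u))$, and so
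\[
q(U(s))\le Q_\sigma(s)+\Lambda\{t>s:U(t)=U(s)\}.
\]
On an interval where $U$ is constant, $c$ vanishes almost everywhere, so that $\Lambda\{s<t:U(s)=U(t)\}\le Q_\sigma(t)$. Fubini's theorem gives
\begin{equation}\label{qalpha}
\int q\,d\alpha\le2J .
\end{equation}

\paragraph{Removing the bursts.} We subtract from $\alpha$ a flow with density $b\ge0$, chosen so that the remainder has a small mean workload. Let $G(v)=\E((S-v)^+)=1-\int_0^v\bar F$ for $v\ge0$, and set
\[
B(du)=\alpha(du)-b(u)\,du,\qquad Y=\bar F*B,\qquad H(u)=\int_{[0,u]}G(u-v)\,B(dv)=B([0,u])-\int_0^uY .
\]
With $\eps=J/(2|\Lambda|)$, we define $b$ by
\begin{equation}\label{defb}
b=(a-Y)^+\min(1,H^+/\eps).
\end{equation}
This is a Volterra equation with bounded kernels and a locally Lipschitz right-hand side. The a priori bound $0\le b(u)\le\sup a+\int_0^ub$ shows that it has a locally bounded solution on $[0,\infty)$.

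Clearly $Hb\ge0$. We claim that $H\le q+\eps$. Suppose that $H(u)>\eps$, and let $v=\sup\{v'\le u:H(v')\le\eps\}$. As $H$ has only upward jumps, $H(v-)\le\eps$. On $(v,u]$ we have $b+Y\ge a$ by~\eqref{defb}. Therefore $H(u)\le\eps+\alpha([v,u])-\int_v^ua\le\eps+q(u)$.

Fix $u_0<\infty$. Until the end of this subsection, norms and integrals are taken on $[0,u_0]$. Since $Y(u)=\int B((u-x,u])\,F(dx)$, Jensen's inequality gives
\[
\|Y\|_2^2\le\iint G(|v-v'|)\,B(dv)\,B(dv')=2\int H\,dB-\sum_vB(\{v\})^2 .
\]
This is a fluid counterpart of the relation between PS and FCFS in~\cite{BB}. From $Hb\ge0$, $H\le q+\eps$ and~\eqref{qalpha}, we deduce
\begin{equation}\label{Y}
\|Y\|_2^2\le2\int(q+\eps)\,d\alpha\le5J .
\end{equation}

\paragraph{The remaining part.} Let $b^*=(a-Y)^+\ge b$. Since $a=m+\bar F*\alpha+\xi-\beta$ and $Y=\bar F*\alpha-\Pi b$,
\[
b^*\le(\Pi b^*+\xi+m-\beta)^+ .
\]
Let $f=(b^*-\xi^*)^+$. Where $f>0$ we have $b^*>0$, and subtraction of~\eqref{reflected} gives $f\le\Pi f+m+\theta-\beta$. Multiply by $f^2$ and integrate. H\"older's inequality gives $\int f^2\,\Pi f\le\int f^3$, so that $\int\beta f^2\le(m+\theta)\|f\|_2^2$. By the Cauchy--Schwarz inequality, Relation~\eqref{change} and the bound $f\le a+|Y|$,
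\[
\int af\le\Big(\int\frac{a^2}\beta\Big)^{1/2}\Big(\int\beta f^2\Big)^{1/2}\le\sqrt{(m+\theta)J}\,\big(\|a\|_2+\|Y\|_2\big).
\]
Finally $0\le a\le Y+\xi^*+f$, whence
\[
\|a\|_2^2\le\|a\|_2\big(\|Y\|_2+\|\xi^*\|_2\big)+\sqrt{(m+\theta)J}\,\big(\|a\|_2+\|Y\|_2\big).
\]
With~\eqref{Y}, this gives $\|a\|_2^2\le C(\|\xi^*\|_2^2+(m+\theta)J)$. Let $u_0\to\infty$ and use~\eqref{reduce}. \qed

\subsection{Fluctuations of the input: proof of Proposition~\ref{prob}}

From now on $j$ and $k$ range over $\{1,2,4,\dots\}$, and $n$ ranges over $\{2^i:i\in\mathbb Z\}$. To study $\xi^*$ at heights of order $\theta k$, we replace the drift $-\theta$ in~\eqref{reflected} by a linear damping $1/k$. Set
\[
r_k=1-\frac1k,\qquad R_k=\sum_{i\ge0}r_k^i\,\Pi^i,\qquad W_k=R_k\ind_{[0,\infty)},
\]
\[
g_{k,x}(v)=R_k\ind_{[0,x)}(v)=W_k(v)-W_k(v-x),\qquad\kappa_k(v)=\int g_{k,x}(v)^2\,F(dx).
\]
The function $W_k$ is a defective renewal function, which increases from $W_k(0)=1$ to $k$. The usual subadditivity of renewal functions reads
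\begin{equation}\label{subadd}
0\le g_{k,x}\le W_k(x)\le k .
\end{equation}
The uniformity in $F$ comes from the exact identity in the next lemma.

\begin{lem}\label{kernel}
For every law $F$ with mean $1$,
\[
\int_0^\infty\kappa_k=k,\qquad\sum_{i\ge0}\ \sup_{[i,i+1)}\kappa_k\le Ck,\qquad\E\big((1+S)\,W_k(S)^2\big)\le Ck .
\]
\end{lem}

\begin{proof}
We drop the index $k$. For $v\ge0$, $W(v)=1+r\,\E\int_{v-S}^vW$. Hence $W'=r\,\E(g_S)\le W$ almost everywhere on $(0,\infty)$, and $W(1)\le e$. If $k=1$, then $\kappa=\bar F$ has integral $1$. If $k>1$, write
\[
g_x(v)^2=2W(v)g_x(v)-\big(W(v)^2-W(v-x)^2\big).
\]
The last bracket has integral $xk^2$. Therefore $\int\kappa=(k^2-1)/r-k^2=k$.

For $v\in[i,i+1)$ and $v'\in[i-1,i)$, we have $g_x(v)\le g_x(v')+g_2(v'+2)$. The sum of the suprema is thus at most $2\int\kappa+2\int g_2^2$. Since $g_2\le W(2)\le2e$ and $\int g_2=2k$, the second bound follows.

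For $v\in[x/2,x)$, we have $g_x(v)=W(v)\ge W(x)/2$ by subadditivity. Hence $\E(SW(S)^2)\le8\int\kappa=8k$. Finally, $W(S)^2\le e^2+SW(S)^2$.
\end{proof}

\paragraph{Classes of arrivals.} Let $I_n=\{s:n/2<D_{m+10}(s)\le n\}$, so that
\begin{equation}\label{classes}
\sum_nn\,\Lambda(I_n)\le2\cP_{m+10}.
\end{equation}
Let $\alpha_n$ be the image under $U$ of the restriction of $\Lambda$ to $I_n$. This measure gives mass at most $n$ to every interval of length $1$. Indeed, if $s\le t$ are two points of $I_n$ mapped into such an interval, then $U_{m+10}(t)-U_{m+10}(s)\le U(t)-U(s)\le1$ by Lemma~\ref{mono}. The mass of these points up to $t$ is thus at most $D_{m+10}(t)\le n$. Consequently, for any function $\kappa\ge0$ on $[0,\infty)$,
\begin{equation}\label{conv}
\kappa*\alpha_n\le n\sum_{i\ge0}\ \sup_{[i,i+1)}\kappa,\qquad\int\kappa*\alpha_n=\Lambda(I_n)\int\kappa .
\end{equation}
The same argument shows that $\Lambda\{D_{m'}=0\}=0$ for every $m'\ge1$.

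Define the non-decreasing function $w_k$ by $w_k(0)=0$ and
\[
w_k(d)=\max\big(n,\;k^{3/4}n^{1/4}\big)\qquad\text{for }n/2<d\le n .
\]
A point $(s,x)$ is called \emph{$k$-large} if $W_k(x)>w_k(D_{m+10}(s))$, and \emph{$k$-small} otherwise. Let $\xi_{n,k}$ be the integral~\eqref{noise} restricted to the $k$-small points with $s\in I_n$. Let $\cE_k(u)$ be the number of $k$-large customers present at virtual time $u$. Dropping the compensator of the large points, we get
\begin{equation}\label{split}
\xi\le\sum_n\xi_{n,k}+\cE_k .
\end{equation}

\begin{lem}[Small customers]\label{small}
Let $p\in\{3,18\}$ and $w=w_k(n)$. There is a random function $\eta_{n,k}\ge0$ such that $\eta_{n,k}\ge r_k\Pi\eta_{n,k}+\xi_{n,k}$ and
\[
\E\int\eta_{n,k}^p\,du\le C\,(kw)^{p/2-1}\,k\,\E(\Lambda(I_n)).
\]
Moreover $\|\eta_{n,k}\|_\infty\le C_k\|\xi_{n,k}\|_\infty$, where $C_k$ depends only on $k$.
\end{lem}

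\begin{proof}
For $j\le k$, set $h_j=R_j\xi_{n,k}$. For fixed $u$, we have $h_j(u)=\iint\Phi\,d(\cN-\Lambda\otimes F)$ with
\[
\Phi(s,x)=\ind\{s\in I_n,\ W_k(x)\le w\}\;g_{j,x}(u-U(s)).
\]
This integrand is predictable, because $U(s)$ and $D_{m+10}(s)$ depend only on the customers that arrived strictly before $s$. We use the Burkholder--Rosenthal inequality (see~\cite{Kunita} for case (P) and~\cite{Burk} for case (D)):
\[
\E\big(|h_j(u)|^p\big)\le C\,\E\Big[\Big(\iint\Phi^2\,d\Lambda\,dF\Big)^{p/2}+\iint\Phi^p\,d\Lambda\,dF\Big].
\]
By~\eqref{subadd} and $W_j\le W_k$, we have $\Phi\le\min(j,w)\le\sqrt{jw}$. By Lemma~\ref{kernel} and~\eqref{conv},
\[
\iint\Phi^2\,d\Lambda\,dF\le\kappa_j*\alpha_n(u)\le Cjn\le Cjw,\qquad\int\kappa_j*\alpha_n=j\Lambda(I_n).
\]
Therefore
\begin{equation}\label{hj}
\E\int|h_j|^p\,du\le C\,(jw)^{p/2-1}\,j\,\E(\Lambda(I_n)).
\end{equation}

The function $h_k$ satisfies $h_k=r_k\Pi h_k+\xi_{n,k}$, but it may be negative. We correct it by a chaining argument. Define
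\[
\varphi_0=\big(R_k|h_1|^p\big)^{1/p},\qquad\varphi_j=\big(j^{-1}R_k\Pi|h_j|^p\big)^{1/p}\quad(j<k),\qquad\eta_{n,k}=h_k+\varphi_0+\sum_{j<k}\varphi_j .
\]
The resolvent identity gives $h_{2j}-h_j=(2j)^{-1}R_{2j}\Pi h_j$, and $(2j)^{-1}R_{2j}\Pi$ is the convolution with a probability measure. By Jensen's inequality and $R_{2j}\le R_k$, we get $|h_{2j}-h_j|\le\varphi_j$. Also $|h_1|\le\varphi_0$. Hence $\eta_{n,k}\ge0$.

Each of the functions $\varphi$ satisfies $\varphi^p\ge r_k\Pi\varphi^p\ge(r_k\Pi\varphi)^p$, which gives $\eta_{n,k}\ge r_k\Pi\eta_{n,k}+\xi_{n,k}$. As $R_k$ has norm $k$ on $L^1$, Relation~\eqref{hj} yields
\[
\Big(\E\int\eta_{n,k}^p\Big)^{1/p}\le C\big(k\,\E(\Lambda(I_n))\big)^{1/p}\sum_{j\le k}(jw)^{1/2-1/p}.
\]
Since $p>2$, this geometric sum is at most $C(kw)^{1/2-1/p}$. The uniform bound is clear from the construction.
\end{proof}

Large customers slow down the virtual time and thus prolong their own stay. We control this effect by comparing them with permanent customers, which is the reason for the shift from $m$ to $m+10$. Write $(y)_5=y(y-1)\cdots(y-4)$.

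\begin{lem}[Large customers]\label{large}
$\displaystyle\sum_kk^2\,\E\int(\cE_k(u))_5\,du\le C\,\E(\cP_{m+5})$.
\end{lem}

\begin{proof}
The integral $\int(\cE_k)_5\,du$ is a sum over ordered $5$-tuples of distinct $k$-large customers $(s_l,x_l)$. Each term is the length of the intersection of the five intervals $[U(s_l),U(s_l)+x_l)$, namely
\begin{equation}\label{overlap}
\Big(\min_l\big(x_l-U(s^*)+U(s_l)\big)\Big)^+,\qquad s^*=\max_ls_l .
\end{equation}
Under (P), we apply the multivariate Mecke formula~\cite[Theorem~4.4]{LP}. The mean of the sum is the integral, with respect to $(\Lambda\otimes F)^{\otimes5}$, of the mean of the summand computed for the input $\cN'$ obtained by adding the five points to $\cN$. Under (D) the same holds by independence, if the integral is restricted to distinct $s_l$ and $\cN'$ is obtained by replacing the sizes at the instants $s_l$ by the $x_l$.

In both cases, each of $\cN$ and $\cN'$ has at most five customers missing from the other. By Lemma~\ref{mono},
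\[
N_m[\cN']\le N_{m+5}[\cN]\le N_{m+10}[\cN'],
\]
where the bracket indicates the input. By the first inequality, \eqref{overlap} can only increase if $U_m[\cN']$ is replaced by $U_{m+5}[\cN]$. By the second, a point $(s,x)$ that is $k$-large for $\cN'$ satisfies $W_k(x)>w_k(D_{m+5}[\cN](s))$. After these two replacements, the queue no longer depends on the five points, and we can integrate over them.

Let $I_n'=\{n/2<D_{m+5}\le n\}$, let $\alpha_n'$ be the image under $U_{m+5}$ of the restriction of $\Lambda$ to $I_n'$, and let $\bar F_n(v)=\P(S>v,\,W_k(S)>w_k(n))$ for $v\ge0$. Note that $\bar F_n=0$ for $n\ge k$, by~\eqref{subadd}. We have obtained
\[
\E\int(\cE_k)_5\,du\le\E\int\Big(\sum_{n<k}y_n\Big)^5du,\qquad y_n=\bar F_n*\alpha_n' .
\]
By Markov's inequality and Lemma~\ref{kernel}, for $n<k$,
\[
\int\bar F_n\le\sum_{i\ge0}\bar F_n(i)\le\E\big((1+S)\ind\{W_k(S)>w_k(n)\}\big)\le\frac{Ck}{w_k(n)^2}=\frac C{\sqrt{nk}} .
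\]
Relation~\eqref{conv} also holds for $\alpha_n'$ and $I_n'$. Hence $y_n\le C\sqrt{n/k}$ and $\int y_n\le C\Lambda(I_n')/\sqrt{nk}$. Singling out the largest index in the fifth power,
\[
k^2\int\Big(\sum_{n<k}y_n\Big)^5\le5k^2\sum_{n<k}\int y_n\Big(\sum_{n'\le n}y_{n'}\Big)^4\le C\sum_{n<k}\sqrt{n/k}\;n\,\Lambda(I_n').
\]
Sum over $k$ and use $\sum_nn\Lambda(I_n')\le2\cP_{m+5}$.
\end{proof}

\paragraph{Summation over the heights.} Apply Lemma~\ref{small} with $p=3$ if $n\ge k$, and with $p=18$ if $n<k$. Set
\[
\eta_k=\sum_n\eta_{n,k},\qquad\zeta_k=\eta_k/k+\cE_k .
\]
These functions are bounded, since $\sum_n\|\xi_{n,k}\|_\infty$ is at most $|\Lambda|$ plus the number of arrivals. By~\eqref{split},
\[
r_k\eta_k\ge\Pi(r_k\eta_k)+\xi-\zeta_k .
\]
Let $f=(\xi^*-r_k\eta_k)^+$. Where $f>0$ we have $\xi^*>0$, and~\eqref{reflected} gives $f\le\Pi f+\zeta_k-\theta$. As in Garsia's proof of the maximal ergodic lemma~\cite{Garsia}, we integrate over $\{f>0\}\cap[0,u_0]$ and use $\int_0^{u_0}\Pi f\le\int_0^{u_0}f$. The integral of $\zeta_k-\theta$ over this set is thus non-negative. Letting $u_0\to\infty$,
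\[
\frac\theta2\,\mathrm{Leb}\{f>0\}\le\int(\zeta_k-\theta/2)^+du .
\]
The same bound holds for $\frac\theta2\,\mathrm{Leb}\{\zeta_k>\theta\}$. Since $r_k\eta_k\le(k-1)\zeta_k$, the set $\{\xi^*>\theta(k-1)\}$ is contained in $\{f>0\}\cup\{\zeta_k>\theta\}$. From $(\xi^*)^2\le4\theta^2\sum_kk^2\,\ind\{\xi^*>\theta(k-1)\}$, we conclude that
\begin{equation}\label{layers}
\|\xi^*\|_2^2\le16\,\theta\sum_kk^2\int(\zeta_k-\theta/2)^+du .
\end{equation}

For $z\in\{2^i:i\in\mathbb Z\}$, let the weights $\omega_z$ be proportional to $\min(z,1/z)^{1/20}$, with sum $1$. Then
\[
(\zeta_k-\theta/2)^+\le(\cE_k-\theta/4)^++\sum_n\big(\eta_{n,k}/k-\theta\omega_{n/k}/4\big)^+ .
\]
Since $\theta\ge32$, we have $(y-\theta/4)^+\le C\theta^{-4}(y)_5$ for all integers $y\ge0$. By Lemma~\ref{large}, the large customers contribute at most $C\theta^{-3}\E(\cP_{m+5})$ to the mean of~\eqref{layers}.

For the other terms, use $(y-y_0)^+\le y^py_0^{1-p}$ and Lemma~\ref{small}. With $z=n/k$,
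\[
\theta k^2\,\E\int\big(\eta_{n,k}/k-\theta\omega_z/4\big)^+du\le C\,\theta^{2-p}\,\Big[\omega_z^{1-p}\Big(\frac{w_k(n)}k\Big)^{p/2-1}\frac1z\Big]\,n\,\E(\Lambda(I_n)).
\]
If $z\ge1$, then $p=3$ and $w_k(n)/k=z$, so the bracket is at most $Cz^{1/10+1/2-1}=Cz^{-2/5}$. If $z<1$, then $p=18$ and $w_k(n)/k=z^{1/4}$, so the bracket is at most $Cz^{-17/20+2-1}=Cz^{3/20}$. For each $n$, the sum of the brackets over $k$ is therefore at most $C$. By~\eqref{classes}, the small customers contribute at most $C\theta^{-1}\E(\cP_{m+10})$. Since $\cP_{m+5}\le\cP_{m+10}$, Proposition~\ref{prob} is proved. \qed

\begin{thebibliography}{99}
\bibitem{Agnew} C.~E. Agnew, Dynamic modeling and control of congestion-prone systems, \emph{Operations Research} 24 (1976) 400--419.
\bibitem{AFGR} N. Antunes, C. Fricker, F. Guillemin, Ph. Robert, Integration of streaming services and TCP data transmission in the Internet, \emph{Performance Evaluation} 62 (2005) 263--277; arXiv:cs/0601016.
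\bibitem{BP} T. Bonald, A. Prouti\`ere, On performance bounds for the integration of elastic and adaptive streaming flows, \emph{Proc. ACM Sigmetrics/Performance} (2004) 235--245.
\bibitem{BB} A. Brandt, M. Brandt, A sample path relation for the sojourn times in $G/G/1$-PS systems and its applications, \emph{Queueing Systems} 52 (2006) 281--286.
\bibitem{Burk} D.~L. Burkholder, Distribution function inequalities for martingales, \emph{Annals of Probability} 1 (1973) 19--42.
\bibitem{DPR} F. Delcoigne, A. Prouti\`ere, G. R\'egni\'e, Modeling integration of streaming and data traffic, \emph{Performance Evaluation} 55 (2004) 185--209.
\bibitem{Garsia} A.~M. Garsia, A simple proof of E. Hopf's maximal ergodic theorem, \emph{Journal of Mathematics and Mechanics} 14 (1965) 381--382.
\bibitem{Gri} S. Grishechkin, On a relationship between processor-sharing queues and Crump--Mode--Jagers branching processes, \emph{Advances in Applied Probability} 24 (1992) 653--698.
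\bibitem{Kunita} H. Kunita, Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms, in \emph{Real and Stochastic Analysis}, Birkh\"auser (2004) 305--373.
\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{LB} R. Litjens, R.~J. Boucherie, Elastic calls in an integrated services network: the greater the call size variability the better the QoS, \emph{Performance Evaluation} 52 (2003) 193--220.
\bibitem{MR} L. Massouli\'e, J.~W. Roberts, Bandwidth sharing and admission control for elastic traffic, \emph{Telecommunication Systems} 15 (2000) 185--201.
\bibitem{NQ} R. N\'u\~nez-Queija, Sojourn times in non-homogeneous QBD processes with processor sharing, \emph{Stochastic Models} 17 (2001) 61--92.
\bibitem{WTB} W.-P. Wang, D. Tipper, S. Banerjee, A simple approximation for modeling nonstationary queues, \emph{Proc. IEEE Infocom} (1996) 255--262.
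\bibitem{Yashkov} S.~F. Yashkov, A derivation of response time distribution for a $M/G/1$ processor-sharing queue, \emph{Problems of Control and Information Theory} 12 (1983) 133--148.
\end{thebibliography}

\end{document}
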